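\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A short proof of the propriety criterion for the Weibull posterior with censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Ramos and Ramos describes which priors of the form $e^{-p/\beta}\eta^r\beta^q$ give a proper posterior for the Weibull parameters under complete or right-censored sampling. We derive it in a few lines from a single change of variables. The main step is to integrate over the shape parameter first, which removes the case analysis, the asymptotic comparison lemmas and Stirling's formula from the original argument. One assertion of the theorem, that a single failure never gives a proper posterior, is false as stated. We give a counterexample, and the same proof finds all the exceptions.
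\end{abstract}

\end{frontmatter}

\section{Introduction}

The Weibull distribution is a standard model for lifetimes. In terms of an inverse scale $\eta>0$ and a shape $\beta>0$, its density is
\begin{equation}\label{density}
f(x\,|\,\eta,\beta)=\beta\eta^\beta x^{\beta-1}e^{-(\eta x)^\beta},\qquad x>0.
\end{equation}

The usual objective priors for this model, such as the Jeffreys and reference priors studied by Sun \cite{sun}, are improper, so the integrability of the posterior has to be checked. Sun and Speckman \cite{sunspeckman} showed that even a proper Weibull posterior may have no mean. Ramos and Ramos \cite[Theorem 2.1]{ramos} treated both questions for right-censored samples through one theorem on the priors $e^{-p/\beta}\eta^r\beta^q$. Related criteria are known for complete samples from the generalized gamma family \cite{powerlaws} and from extreme value distributions \cite{northrop}.

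The proof in \cite{ramos}, which is the only proof of the censored-data theorem that we know, begins by integrating out $\eta$. This leaves the gamma integral with argument $m+(r+1)/\beta$, where $m$ is the number of failures. Impropriety for $r\neq-1$ then takes three cases, and the last of them needs a second change of variables and Stirling's formula. Here we hold the cumulative hazard at the largest observation fixed and integrate over $\beta$ first. All three cases then come down to the fact that, for $c>1$, the function $c^{1/\beta}$ outgrows every power of $1/\beta$ as $\beta\to0^+$.

The other ingredients are not new. Our substitution is a rescaling of the one in \cite{ramos}, where the constant $h$ and the comparison of $\sum_i x_i^\beta$ with its largest term also appear. Our treatment of $r=-1$ is a shortened form of the one given there. A similar substitution, and the bound of a normalized power sum by $n$, are used by Northrop and Attalides \cite{northrop}.

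Section 2 states the theorem, with the correction that it needs, and deduces the result on moments. Sections 3 and 4 apply it to the standard priors and to the scale parametrization, and Section 5 concludes. The appendix contains the whole proof.

\section{Posterior distribution}

Consider $n\geq1$ independent lifetimes with density \eqref{density}, subject to independent right censoring whose law does not involve $(\eta,\beta)$. Write $x_i>0$ for the $i$th observed time, with $\delta_i=1$ for a failure and $\delta_i=0$ for a censored time. Put $m=\sum_i\delta_i$ and $x_{\max}=\max_i x_i$, where the maximum includes the censored times. The posterior under a prior $\pi$ is proper exactly when
\begin{equation}\label{d}
d(\boldsymbol{x})=\int_0^\infty\!\!\int_0^\infty \pi(\eta,\beta)\,\beta^m\prod_{i=1}^n(\eta x_i)^{\delta_i\beta}\,\exp\Big\{-\sum_{i=1}^n(\eta x_i)^\beta\Big\}\,d\eta\,d\beta
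\end{equation}
is finite. This is the integral (3) of \cite{ramos}.

\begin{theorem}\label{main}
Suppose that $\pi(\eta,\beta)\propto e^{-p/\beta}\eta^r\beta^q$ with $p,q,r\in\mathbb{R}$.
\begin{itemize}
\item[(i)] For $r\neq-1$, the posterior is improper.
\item[(ii)] For $r=-1$ and $p=0$, the posterior is proper if and only if $q>-m$ and
\begin{equation}\label{C}
\text{some failure time is smaller than } x_{\max}. \tag{C}
\end{equation}
In particular, when two failure times differ, it is proper if and only if $q>-m$.
\item[(iii)] For $r=-1$, $p=0$ and $m\leq1$, the posterior is improper, with one exception: it is proper when $m=1$, $q>-1$ and some censored time exceeds the failure time.
\end{itemize}
\end{theorem}

Since only the finiteness of \eqref{d} matters, the sign $\propto$ may be read, as in \cite{ramos}, to mean that the ratio of the two sides lies between two positive constants.

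Items (i) and (ii) contain the corresponding items of \cite[Theorem 2.1]{ramos} in full. Item (iii) is stated there without the exception, but the exception cannot be removed.

\begin{example}\label{example}
Take a failure at $x_1=1$, a censored time $x_2=2$ and $\pi(\eta,\beta)=1/\eta$. Then $r=-1$, $p=q=0$ and $m=1$, and yet
\[
d(\boldsymbol{x})=\int_0^\infty\!\!\int_0^\infty\beta\eta^{\beta-1}e^{-(1+2^\beta)\eta^\beta}\,d\eta\,d\beta=\int_0^\infty\frac{d\beta}{1+2^\beta}=1 .
\]
The argument for $m=1$ in \cite{ramos} omits the factor $(x_j/x_{\max})^\beta$, where $x_j$ is the failure time. This factor equals $1$ only when $x_j=x_{\max}$.
\end{example}

\begin{corollary}\label{moments}
Suppose that $\pi(\eta,\beta)\propto\eta^r\beta^q$ gives a proper posterior, and let $k\in\mathbb{R}$. Then $E[\beta^k|\boldsymbol{x}]$ is finite if and only if $k>-(m+q)$, which includes every $k>0$, and $E[\eta^k|\boldsymbol{x}]$ is infinite for every $k\neq0$.
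\end{corollary}

\begin{proof}
By Theorem \ref{main}, we have $r=-1$, $q>-m$ and \eqref{C}. As in \cite{ramos}, apply the theorem again to the priors $\beta^k\pi$ and $\eta^k\pi$, that is, with $q+k$ in place of $q$ or with $k-1$ in place of $r$.
\end{proof}

\section{Applications}

The objective priors considered in \cite{ramos} can now be classified with no restriction on the sample.

\begin{proposition}
The uniform prior and the maximal data information prior, which has the form $e^{-p/\beta}\eta\beta$, never give a proper posterior. The Jeffreys prior $1/\eta$ gives a proper posterior if and only if \eqref{C} holds. The prior $1/(\eta\beta)$ of Jeffreys' first rule, which is also the reference prior, does so if and only if \eqref{C} holds and $m\geq2$.
\end{proposition}

\begin{proof}
The first two priors have $r=0$ and $r=1$, so item (i) applies. The last two fall under item (ii), with $q=0$ and $q=-1$ respectively. Note that \eqref{C} implies $m\geq1$.
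\end{proof}

\section{Other parametrization}

The model is often written in terms of the scale $\theta=1/\eta$.

\begin{corollary}
Theorem \ref{main} and Corollary \ref{moments} remain true with $\theta$ in place of $\eta$.
\end{corollary}

\begin{proof}
The measure $\theta^r\,d\theta$ corresponds to $\eta^{-r-2}\,d\eta$, and $-r-2=-1$ exactly when $r=-1$. For the moments, use $\theta^k=\eta^{-k}$.
\end{proof}

\section{Discussion}

The proof shows why $r=-1$ is the only possible exponent. Along a curve $(\eta x_{\max})^\beta=u$, the likelihood is of order $\beta^m$ as $\beta\to0^+$, while $\eta$ moves exponentially fast in $1/\beta$, towards $\infty$ if $u>1$ and towards $0$ if $u<1$. The likelihood therefore cannot offset any nonzero power of $\eta$ that multiplies $d\eta/\eta$.

The exception in item (iii) arises in ordinary experiments. Condition \eqref{C} holds whenever a test of two or more units is stopped at a fixed time and exactly one unit has failed before that time. Propriety does not guarantee stable computation, however. Tian et al.\ \cite[Section 5.8]{tian} report difficulties in posterior sampling even with two failures.

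\section*{Appendix - Proof of Theorem \ref{main}}

We may take $\pi(\eta,\beta)=e^{-p/\beta}\eta^r\beta^q$. Put
\[
h=\sum_{i=1}^n\delta_i\log\frac{x_{\max}}{x_i}\geq0,\qquad S(\beta)=\sum_{i=1}^n\Big(\frac{x_i}{x_{\max}}\Big)^{\beta}\in[1,n].
\]
For fixed $\beta$, substitute $u=(\eta x_{\max})^\beta$ in \eqref{d}, so that $d\eta/\eta=du/(\beta u)$ and $(\eta x_i)^\beta=u\,(x_i/x_{\max})^\beta$. The integrand is positive, so Tonelli's theorem lets us integrate over $\beta$ first:
\begin{equation}\label{key}
x_{\max}^{r+1}\,d(\boldsymbol{x})=\int_0^\infty\!\!\int_0^\infty\big(e^{-p}u^{r+1}\big)^{1/\beta}\;\beta^{m+q-1}e^{-h\beta}\;u^{m-1}e^{-uS(\beta)}\,d\beta\,du .
\end{equation}

\medskip
\noindent\emph{Proof of item (i).} Since $r\neq-1$, we have $e^{-p}u^{r+1}>1$ for all $u$ in some nonempty open interval. Fix such a $u$ and let $\beta\to0^+$. The first factor of the integrand in \eqref{key} outgrows every power of $1/\beta$, while $e^{-h\beta-uS(\beta)}\to e^{-nu}>0$. The integrand therefore exceeds $1/\beta$ for all small $\beta$, and the inner integral is infinite. As this holds for every $u$ in an interval, $d(\boldsymbol{x})=\infty$.

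\medskip
\noindent\emph{Proof of item (ii).} For $a\in\mathbb{R}$ and $b\geq0$, let $G(a,b)=\int_0^\infty t^{a-1}e^{-bt}\,dt\in(0,\infty]$. This integral converges at $0$ if and only if $a>0$, and in that case it converges at $\infty$ if and only if $b>0$. The first factor of the integrand in \eqref{key} now equals $1$, so $1\leq S(\beta)\leq n$ gives
\begin{equation}\label{bounds}
G(m,n)\,G(m+q,h)\;\leq\; d(\boldsymbol{x})\;\leq\; G(m,1)\,G(m+q,h).
\end{equation}
Hence $d(\boldsymbol{x})<\infty$ if and only if $m>0$, $m+q>0$ and $h>0$. The inequality $h>0$ is condition \eqref{C}, and it implies $m>0$. If two failure times differ, the smaller one is below $x_{\max}$, so \eqref{C} holds.

\medskip
\noindent\emph{Proof of item (iii).} For $m=0$, condition \eqref{C} fails. For $m=1$, it says that some censored time exceeds the failure time. Now apply item (ii). \qed

\begin{remark}
The case $r=-1$, $p\neq0$ is not covered by \cite[Theorem 2.1]{ramos}, but it follows in the same way. The bounds \eqref{bounds} hold with $\int_0^\infty\beta^{m+q-1}e^{-h\beta-p/\beta}\,d\beta$ in place of $G(m+q,h)$. This integral converges at $0$ if and only if $p>0$, and at $\infty$ if and only if $h>0$ or $m+q<0$. So the posterior is proper exactly when $p>0$, $m\geq1$, and either \eqref{C} holds or $q<-m$.
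\end{remark}

\end{document}
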